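# Minimal Information Exchange of Time-Invariant Distributed Observers for Uncertain Linear Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive distributed observer delivers the output of a linear leader to followers that do not know the leader's dynamics. The output based design of Cai and Huang sends $n+p$ real signals over each link, where $n$ is the degree of the leader's minimal polynomial and $p$ is the number of outputs. We determine how many signals are needed. The network is a static digraph, and $n$ and a bound on the polynomial's coefficients are known. The leader may be unstable, and its outputs may be measured by different followers. We consider all finite-dimensional time-invariant observers with continuous dynamics and messages that are uniformly ultimately bounded for constant leaders. One that recovers every leader exists if and only if each group of followers can receive as many signals as there are required quantities that it does not measure. In particular, $n+p$ is optimal for recovering the coefficients and the output. This bound is caused by constant signals. If no follower's measurement is constant, and every required quantity can reach every follower, then one scalar per link and $2n(p+1)+2$ states per follower suffice. The output is then recovered at any prescribed exponential rate, even if no follower knows the polynomial.

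## 1 Introduction

Distributed observers reduce many cooperative control problems to decentralized ones by supplying each follower with an estimate of the leader's signal [17]. In the original design, every follower knows the leader's system matrix. The adaptive design of [9] removes this requirement by sending an estimate of the matrix along with the state. Cai and Huang [8] then observed that the $n$ coefficients of the minimal polynomial and the $p$ outputs are enough. In their example, this lowers the information exchange from 45 signals per link to 8.

It is natural to ask where such reductions end. For linear schemes with a known model, there are algebraic cut conditions [15] and designs with scalar messages [4]. These do not bound what a nonlinear observer can do, and adaptive observers are nonlinear. For an uncertain leader on a general digraph, the observer of [21] exchanges state estimates. The discontinuous differentiator of [3] exchanges one scalar, but it treats a scalar signal with a bounded derivative of some order. The scheme of [20] compresses vectors to scalars by means of a function of time shared by all agents.

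This paper answers the question for continuous time-invariant observers that are uniformly ultimately bounded for constant leaders. We assume a static network and a known bound on the coefficients. We also allow the measurements to be spread over the followers, as in distributed state estimation [19]. There are two results.

- If no follower's measurement is constant, one scalar per link suffices whenever every required quantity can reach every follower (Theorem 3.1). The leader may be unstable and its polynomial unknown to all followers. The dimension is about twice that of [8].
- If every leader is to be recovered, a cut condition is necessary and sufficient (Theorem 3.2). Necessity holds for observers of any finite dimension, with arbitrary feedback across the cut.

In the setting of [8], an uninformed follower must therefore receive $n+p$ signals, and this number falls to one once the constant outputs are excluded.

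Several ingredients are borrowed. That rest points are what obstructs a scalar encoding is the content of the Bebutov–Kakutani theorem for compact flows [12]. Our encoder follows the genericity arguments of [2,16,18]. Filter banks with generic poles come from [5], and dominating a continuous internal model by non-Lipschitz feedback comes from [14]. The lower bound is in the spirit of Brockett's obstruction [7] and of bounds for smooth distributed computation [1]. What we add is an equivariant degree argument on a doubled network, and a scalar network code that is decoded dynamically along unbounded trajectories.

Section 2 collects the tools and formulates the problem. Section 3 contains the design and the two theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Notation and Mathematical Preliminaries

### 2.1 Notation

$\|\cdot\|$ is the Euclidean norm and $|\cdot|$ the maximum norm. The operator $\mathrm{col}$ stacks vectors, and $1_N$ is the vector of $N$ ones. For functions of time, $\equiv$ means equality at all times. A continuous map is proper if preimages of compact sets are compact. $\deg(F,D)$ is the Brouwer degree of $F$ on $D$ at the value zero. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is.

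### 2.2 Preliminaries

We begin with four standard lemmas. Short proofs are included where we need a particular form.

**Lemma 2.1** (Edmonds [10]). *Let $\mathcal R_1,\dots,\mathcal R_d$ be node sets of a digraph, with parallel edges allowed. Suppose each nonempty node set $U$ is entered by at least as many edges as there are indices $l$ with $\mathcal R_l\cap U=\emptyset$. Then there are $d$ edge-disjoint spanning forests of directed trees, the $l$th having $\mathcal R_l$ as its set of roots.*

**Lemma 2.2.**

*(i) Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.*

*(ii) If $Z\subset\mathbb R^k\times\mathbb R^l$ is semialgebraic and all its fibers over $\mathbb R^k$ have dimension less than $l-k$, then its projection onto $\mathbb R^l$ has measure zero.*

*(iii) If $F:\Lambda\times[1,\infty)\to\mathbb R$ is semialgebraic, there is $\ell>0$ such that, for each $\lambda\in\Lambda$, $|F(\lambda,r)|\le r^\ell$ for all sufficiently large $r$.*

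*Proof:* Parts (i) and (ii) follow from the Tarski–Seidenberg theorem and semialgebraic dimension theory [6]. For (iii), let the graph of $F$ be described by polynomials of degree less than $\ell$, and fix $\lambda$. The graph of $F(\lambda,\cdot)$ has no interior. Hence each of its points is a zero of one of these polynomials that does not vanish identically for this $\lambda$. Cauchy's root bound gives $F(\lambda,r)=O(r^{\ell-1})$. $\square$

**Lemma 2.3** (cf. [13]). *Let $f$ be continuous and $\rho\ge\rho_0+2$. Suppose all solutions of $\dot x=f(x)$ with $\|x(0)\|\le\rho$ exist for $t\ge0$ and satisfy $\|x(t)\|\le\rho_0$ for $t\ge T>0$. Then $f$ has degree $\pm1$ on the ball of radius $\rho$.*

*Proof:* A sufficiently close smooth approximation $\bar f$ has the same degree. By continuous dependence [11, Theorem II.3.2], its flow $\phi_t$ maps the closed ball of radius $\rho$ into that of radius $\rho_0+1$ for $t\in[T,2T]$, hence for all $t\ge T$. Thus no equilibrium or periodic orbit meets the sphere $\|x\|=\rho$. Consequently $(\phi_t(x)-x)/t$, $0\le t\le T$, is a homotopy without zeros on this sphere from $\bar f$ to a field that points inward. $\square$

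**Lemma 2.4.** *Let $D\subset\mathbb R^k\times\mathbb R^l$ be bounded, open and invariant under $(a,b)\mapsto(a,-b)$. Let $F=(F_+,F_-):\bar D\to\mathbb R^k\times\mathbb R^l$ be continuous and nonzero on $\partial D$, with $F_+$ even and $F_-$ odd in $b$. Then $\deg(F,D)$ has the same parity as the degree of $F_+(\cdot,0)$ on $\{a:(a,0)\in D\}$.*

*Proof:* By approximation and symmetrization, assume $F$ is smooth. Replace it by $(F_++a_0,F_-+Ab)$ with a small vector $a_0$ and a small matrix $A$. By Sard's theorem, for almost all $(a_0,A)$, the zeros with $b\ne0$ are regular, and so are the zeros of $F_+(\cdot,0)+a_0$. At the latter, the full Jacobian is block diagonal with second block $\partial_bF_-+A$, which is invertible for almost all $A$. Modulo two, both degrees now count zeros, and the zeros with $b\neq0$ come in pairs. $\square$

We next recall the leader model of [8]. Let $\dot v_0=S_0v_0$ and $y_0=C_0v_0\in\mathbb R^p$, where $S_0$ has minimal polynomial $s^n+\alpha_1s^{n-1}+\dots+\alpha_n$. Then $\zeta=\mathrm{col}(y_0,\dot y_0,\dots,y_0^{(n-1)})$ satisfies

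$$\dot\zeta=\mathcal S(\alpha)\zeta, \tag{1}$$

where $\mathcal S(\alpha)$ is the Kronecker product of the companion matrix with $I_p$. Every pair $(\alpha,\zeta(0))$ arises in this way. We fix $R>0$ and identify a leader with a point

$$w=(\alpha,\zeta)\in W=\{\alpha\in\mathbb R^n:\|\alpha\|\le R\}\times\mathbb R^{np}.$$

Put $\nu=n(p+1)$ and $\bar s=\max_{\|\alpha\|\le R}\|\mathcal S(\alpha)\|$. The constant leaders are those with $y_0$ constant and $\alpha_ny_0=0$.

The followers must recover a vector $\eta\in\mathbb R^d$. We treat two cases together:

- $\eta=\mathrm{col}(\alpha,y_0)$ and $d=n+p$, as in [8];
- $\eta=y_0$ and $d=p$, in which case no follower is given $\alpha$.

We write $w(t)$ and $\eta_w(t)$, $t\in\mathbb R$, for the trajectories determined by $w$.

Follower $i\in\{1,\dots,N\}$ measures the subvector $\eta^{[i]}$ of $\eta$ indexed by a possibly empty set $\mathcal I_i$. Follower $j\neq i$ may send $m_{ij}$ real signals to follower $i$, and $(j,i)$ is an edge when $m_{ij}\ge1$. For a nonempty set $U$ of followers, let

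$$c(U)=\sum_{i\in U,\ j\notin U}m_{ij},\qquad d(U)=d-\#\bigcup_{i\in U}\mathcal I_i .$$

**Definition 2.1.** A *distributed observer* is a finite-dimensional system

$$\dot x_i=f_i(x_i,u_i,\eta^{[i]}),\qquad u_{ji}=h_{ji}(x_i,u_i,\eta^{[i]})\in\mathbb R^{m_{ji}},\qquad \hat\eta_i=g_i(x_i,u_i,\eta^{[i]}), \tag{2}$$

where $x_i$ ranges over a Euclidean space and $u_i$ collects the signals $u_{ij}$ received by follower $i$, with the following properties.

(a) The maps $f_i$ and $h_{ji}$ are continuous, while $g_i$ is arbitrary. There is no algebraic loop: the scalar signals can be ordered so that none depends on itself or on a later one.

(b) For each compact set of constant leaders there is $\rho_0$ with the following property. For each leader in the set and each $\rho$, there is $T$ such that all solutions with $\|x(0)\|\le\rho$ exist for $t\ge0$ and satisfy $\|x(t)\|\le\rho_0$ for $t\ge T$.

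The observer *recovers* $w$ if, for this leader, all solutions exist for $t\ge0$ and $\hat\eta_i(t)-\eta_w(t)\to0$ for all $i$.

**Assumption 1.** For every follower $i$, each entry of $\eta$ is measured by $i$ or by a follower from which $i$ is reachable.

**Remark 2.1.** In [8], each follower measures either all of $\eta$ or nothing, and Assumption 1 is the usual spanning tree condition. With sufficiently large gains, the observer of [8] recovers every $w\in W$. It satisfies (b), since it has a globally asymptotically stable equilibrium for each constant leader.

Finally, call $w$ *moving* if $\eta_w^{[j]}$ is nonconstant for every $j$ with $\mathcal I_j\ne\emptyset$. In the setting of [8], this just says that $y_0$ is not constant. Define

$$\vartheta(w)=\min_{j:\,\mathcal I_j\neq\emptyset}\Big\|\mathrm{col}\Big(\tfrac{d^k}{dt^k}\eta^{[j]}_w(0):k=1,\dots,n\Big)\Big\|.$$

The first $n$ derivatives of each output entry evolve by the companion matrix. Hence $w$ is moving exactly when $\vartheta(w)>0$, and

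$$\vartheta(w(t))\ge e^{-\bar st}\vartheta(w),\qquad t\ge0. \tag{3}$$

## 3 Main Result

The design has three parts. A static code specifies what each follower should send. A filter bank extracts the leader from that signal. A relay law makes the transmitted signals converge to the specified ones.

A code with $\kappa$ channels consists of polynomials $P_i^l(\eta^{[i]})$ and nonnegative matrices $K^l\in\mathbb R^{N\times N}$ of spectral radius less than one, for $l=1,\dots,\kappa$. It defines polynomial maps $B_i=\mathrm{col}(B_i^1,\dots,B_i^\kappa)$ by

$$B_i^l(\eta)=P_i^l(\eta^{[i]})+\sum_{j=1}^NK^l_{ij}B_j^l(\eta). \tag{4}$$

We use two codes.

*Routing code.* Suppose $c(U)\ge d(U)$ for all nonempty $U$, and let $\kappa=d$. Apply Lemma 2.1 with $m_{ij}$ parallel edges from $j$ to $i$ and $\mathcal R_l=\{i:l\in\mathcal I_i\}$. Let $K_{ij}^l=1$ if $j$ is the parent of $i$ in the $l$th forest, and $K^l_{ij}=0$ otherwise. Let $P_i^l$ be the $l$th entry of $\eta$ if $i\in\mathcal R_l$, and zero otherwise. Then $B_i(\eta)=\eta$.

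*Scalar code.* Suppose Assumption 1 holds, and let $\kappa=1$. Put $K_{ij}=1/(2N)$ if $(j,i)$ is an edge, and $K_{ij}=0$ otherwise. Put $P_j=0$ if $\mathcal I_j$ is empty, and otherwise

$$P_j(\eta^{[j]})=\|\eta^{[j]}\|^{4\nu+2}+Q_j(\eta^{[j]}),$$

where $Q_j$ is a polynomial of degree at most $4\nu+1$. Then $B_i=\sum_jG_{ij}P_j$ with $G=(I-K)^{-1}$. The matrix $G$ is nonnegative, and $G_{ij}>0$ if $j=i$ or $i$ is reachable from $j$. By Assumption 1, there are $c_0,c_1>0$ such that

$$B_i(\eta)\ge c_0\|\eta\|^2-c_1. \tag{5}$$

Let $M=2\nu+1$.

**Lemma 3.1.** *For almost every $Q=(Q_j)$, the scalar code has the following property for all $i$. If $w,w'\in W$, $w$ is moving, and $B_i(\eta_w)\equiv B_i(\eta_{w'})$, then $\eta_w\equiv\eta_{w'}$.*

*Proof:* Fix $i$, and let $Z$ be the set of triples $(w,w',Q)$ that violate the property. Each identity above says that all derivatives of an analytic function vanish at $t=0$. These derivatives are polynomials in $(w,w',Q)$, and finitely many suffice by Hilbert's basis theorem. Thus $Z$ is semialgebraic.

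Fix $(w,w')$ with $w$ moving and $\eta_w\not\equiv\eta_{w'}$. By Assumption 1, there is $j$ with $G_{ij}>0$ for which the analytic curves $\psi=\eta_w^{[j]}$ and $\psi'=\eta_{w'}^{[j]}$ differ. Since $\psi$ is not constant, there is $t_0$ with $\psi(t_0)\ne\psi'(t_0)$ and $\dot\psi(t_0)\ne0$. For distinct $t_1,\dots,t_M$ near $t_0$, the points $\psi(t_k)$ differ from each other and from all of $\psi'(t_1),\dots,\psi'(t_M)$.

For each $k$, some product of $2M-1=4\nu+1$ affine functions equals one at $\psi(t_k)$ and vanishes at the other points. Therefore the $M$ equations

$$B_i(\eta_w(t_k))=B_i(\eta_{w'}(t_k)),\qquad k=1,\dots,M,$$

which are affine in $Q$, have independent linear parts. The fiber of $Z$ over $(w,w')\in\mathbb R^{2\nu}$ thus has codimension at least $M>2\nu$. Lemma 2.2(ii) completes the proof. $\square$

Fix such a $Q$. For either code and $\lambda=(\lambda_1,\dots,\lambda_M)$, define

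$$\theta_i(\lambda_k,w)=\lambda_k\int_0^\infty e^{-\lambda_kt}B_i(\eta_w(-t))\,dt,$$

$$\Theta_i(w)=\mathrm{col}\big(B_i(\eta_w(0)),\theta_i(\lambda_1,w),\dots,\theta_i(\lambda_M,w)\big).$$

**Lemma 3.2.** *There are $\lambda_*\ge0$ and a semialgebraic set $\Lambda$ of full measure in $(\lambda_*,\infty)^M$ such that each $\Theta_i$ is continuous and semialgebraic in $(\lambda,w)\in\Lambda\times W$. For $\lambda\in\Lambda$, each $\Theta_i$ is proper on $W$, and*

$$\Theta_i(w)=\Theta_i(w')\ \Longrightarrow\ B_i(\eta_w)\equiv B_i(\eta_{w'}). \tag{6}$$

*Proof:* Differentiation along (1) maps the space $\mathcal V$ of polynomials in $\zeta$ of degree at most $4\nu+2$ into itself. Its matrix $L(\alpha)$ is polynomial in $\alpha$. Let $\lambda_*=\max_{\|\alpha\|\le R}\|L(\alpha)\|$. For $\lambda_k>\lambda_*$, the integral converges and equals $\lambda_k(\lambda_kI+L(\alpha))^{-1}B_i$, evaluated at $\zeta$. So $\theta_i$ is rational and has no poles on $(\lambda_*,\infty)\times W$.

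Suppose $B_i(\eta_w)\not\equiv B_i(\eta_{w'})$. By analyticity and uniqueness of the Laplace transform, $\theta_i(\cdot,w)-\theta_i(\cdot,w')$ is a nonzero rational function. Hence $(w,w')$ violates (6) for only finitely many $\lambda$. Since $M>2\nu$, Lemma 2.2 shows that (6) holds for all $i,w,w'$ on a semialgebraic set $\Lambda$ of full measure.

It remains to prove properness. For the scalar code, (5) gives

$$\theta_i(\lambda_1,w)\ge c_0\lambda_1e^{-\lambda_1}\int_0^1\|y_0(-t)\|^2dt-c_1,$$

and the integral is a positive definite quadratic form in $\zeta$. For the routing code, $\Theta_i(\alpha,\zeta)-\Theta_i(\alpha,0)$ is linear in $\zeta$, and it is injective by (6). In both cases the coefficients depend continuously on $\alpha$, which ranges over a compact set. Properness follows. $\square$

Let $\lambda\in\Lambda$. By (6), the derivative of $B_i(\eta_w(t))$ at $t=0$ depends only on $\Theta_i(w)$. Since $\Theta_i$ is proper, it is a quotient map onto a closed set. The Tietze extension theorem therefore gives a continuous $H_i:\mathbb R^{\kappa(M+1)}\to\mathbb R^\kappa$ such that, along every leader trajectory,

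$$\tfrac{d}{dt}B_i(\eta_w(t))=H_i(\Theta_i(w(t))). \tag{7}$$

Let $\omega_i(x,r)=\max_{|x'-x|\le r}|H_i(x')-H_i(x)|$. This function is continuous, nondecreasing in $r$, and zero at $r=0$. Let $\pi^l=(I-K^l)^{-1}1_N$, whose entries are at least one. Choose $\mu\ge2\max_{i,l}\pi_i^l$ and $\gamma>0$.

Follower $i$ has the state $x_i=\mathrm{col}(b_i,z_{i1},\dots,z_{iM})$, with blocks in $\mathbb R^\kappa$, and runs

$$\begin{aligned}
e_i^l&=P_i^l(\eta^{[i]})+\sum_{j=1}^NK_{ij}^lb_j^l-b_i^l,\\
\dot b_i^l&=H_i^l(x_i)+\gamma\mu e_i^l+\operatorname{sgn}(e_i^l)\,\omega_i(x_i,\mu|e_i^l|),\\
\dot z_{ik}&=\lambda_k(b_i-z_{ik}).
\end{aligned} \tag{8}$$

The right-hand side is continuous, and follower $j$ sends $b_j^l$ to follower $i$ only if $K_{ij}^l>0$. The estimates $\hat\eta_i$ and $\hat\zeta_i$ are the values of $\eta$ and $\zeta$ at any

$$\hat w_i\in\arg\min_{w'\in W}|x_i-\Theta_i(w')|. \tag{9}$$

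A minimizer exists by properness.

**Theorem 3.1.** *Under Assumption 1, for any $\sigma>0$ there are $\gamma$ and $\lambda$ such that (8), (9) with the scalar code is a distributed observer that recovers every moving leader in $W$. Each follower has $2n(p+1)+2$ states and broadcasts one scalar. For every moving leader and every solution,*

$$\|\hat\eta_i(t)-\eta_w(t)\|+\|\hat\zeta_i(t)-\zeta(t)\|<e^{-\sigma t} \tag{10}$$

*for all $i$ and all sufficiently large $t$.*

*Proof:* We may assume $\sigma>\bar s$.

*Step 1: choice of the gains.* For $r\ge1$, define the compact set

$$W_r=\{w\in W:\|w\|\le r,\ \vartheta(w)\ge1/r\},$$

and put $\Delta(w,w')=\|\eta_w(0)-\eta_{w'}(0)\|+\|\zeta-\zeta'\|$. For $\lambda\in\Lambda$, let $\delta(\lambda,r)$ be the smaller of $1$ and

$$\inf\big\{|\Theta_i(w)-\Theta_i(w')|:\ 1\le i\le N,\ w\in W_r,\ w'\in W,\ \Delta(w,w')\ge1/r\big\}.$$

If this infimum were zero, it would be attained, by properness. Then (6) and Lemma 3.1 would give $\eta_w\equiv\eta_{w'}$, so $\Delta(w,w')=0$, a contradiction. Thus $\delta$ is positive, and it is semialgebraic.

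Apply Lemma 2.2(iii) to $1/\delta$. There is $\ell$, *independent of $\lambda$*, such that for each $\lambda\in\Lambda$,

$$\delta(\lambda,r)\ge r^{-\ell}\quad\text{for all large }r. \tag{11}$$

Set $\gamma=\ell\sigma+1$, and choose $\lambda\in\Lambda$ with all $\lambda_k\ge2\gamma$.

*Step 2: convergence of the state.* Let $w\in W$ be arbitrary. Put $\tilde x_i=x_i-\Theta_i(w(t))$, with blocks $\tilde b_i$ and $\tilde z_{ik}$. By (4) and the definition of $\theta_i$,

$$e_i^l=\sum_jK_{ij}^l\tilde b_j^l-\tilde b_i^l,\qquad \dot{\tilde z}_{ik}=\lambda_k(\tilde b_i-\tilde z_{ik}).$$

Let

$$V=\max_{i,k,l}\ \max\Big\{\frac{|\tilde b_i^l|}{\pi_i^l},\frac{|\tilde z_{ik}^l|}{2\pi_i^l}\Big\},$$

so that $|\tilde x_i|\le\mu V$. Suppose $V>0$, and consider a term that attains the maximum. We take its entry to be positive, the other case being symmetric.

If $\tilde z_{ik}^l=2\pi_i^lV$, then

$$\dot{\tilde z}_{ik}^l\le-\lambda_k\pi_i^lV\le-\gamma\tilde z_{ik}^l.$$

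If $\tilde b_i^l=\pi_i^lV$, then $e_i^l\le(K^l\pi^l-\pi^l)_iV=-V$. Hence $\mu|e_i^l|\ge|\tilde x_i|$, and (7), (8) give

$$\dot{\tilde b}_i^l\le\omega_i(x_i,|\tilde x_i|)-\gamma\mu V-\omega_i(x_i,\mu|e_i^l|)\le-\gamma\tilde b_i^l.$$

So the upper right derivative of $V$ is at most $-\gamma V$ whenever $V>0$. Every solution therefore exists for all $t\ge0$, and

$$|\tilde x_i(t)|\le\mu e^{-\gamma t}V(0). \tag{12}$$

This holds for constant leaders too. Since $\Theta_i$ is continuous, property (b) follows.

*Step 3: convergence of the estimates.* Let $w$ be moving, and put $r=e^{\sigma t}$. By (1), (3) and $\sigma>\bar s$, we have $w(t)\in W_r$ for large $t$. By (9), (11) and (12), for large $t$,

$$|\Theta_i(\hat w_i)-\Theta_i(w(t))|\le2|\tilde x_i(t)|<r^{-\ell}\le\delta(\lambda,r).$$

The definition of $\delta$ forces $\Delta(w(t),\hat w_i)<1/r$, which is (10). $\square$

We now show that no such compression is possible if constant leaders are admitted.

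**Theorem 3.2.** *There is a distributed observer, in the sense of Definition 2.1, that recovers every leader in $W$ if and only if*

$$c(U)\ge d(U)\quad\text{for every nonempty set }U\text{ of followers}. \tag{13}$$

*Condition (13) is necessary even if only the constant leaders are to be recovered. When it holds, (10) can be achieved for all leaders in $W$ with any prescribed $\sigma$.*

*Proof:* For sufficiency, use (8), (9) with the routing code. The forests are edge-disjoint, so the limits $m_{ij}$ are respected. Since $B_i(\eta)=\eta$, the conclusion of Lemma 3.1 holds for every $w$. The preceding proof therefore applies with $W_r=\{w\in W:\|w\|\le r\}$.

For necessity, suppose an observer recovers all constant leaders although $c(U)<k:=d(U)$ for some $U$.

*Step 1: a family of constant leaders.* Let $v=(v',\tau)\in\mathbb R^{k-1}\times\mathbb R$ with $\|v\|\le1$, and let $\varepsilon=R/3$. We define a constant leader $\varphi(v)$ by prescribing the $k$ entries of $\eta$ not measured in $U$. All other entries of $(\alpha,y_0)$ are set to zero.

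If $\alpha_n$ is not among the $k$ entries, set them equal to $\varepsilon v$. Otherwise, set

$$\alpha_n=\varepsilon\max\{0,-1-2\tau\},$$

and set the remaining $k-1$ entries equal to $\varepsilon\max\{0,1+2\tau\}v'$. In both cases $\alpha_ny_0=0$ and $\|\alpha\|\le R$, so $\varphi$ is a continuous family of constant leaders. Moreover,

$$\eta_{\varphi(v)}\ne\eta_{\varphi(-v)}\quad\text{whenever }\|v\|=1. \tag{14}$$

This is clear in the first case. In the second, we may assume $\tau\ge0$. If $\tau>1/2$, the values of $\alpha_n$ differ. If $\tau\le1/2$, the remaining entries differ by $2\varepsilon v'\ne0$.

*Step 2: the equilibrium equations.* Let $X=(x,u)$ collect all states and signals in (2). Define $\Phi(X,v)=(f,h-u)$, evaluated for the leader $\varphi(v)$. The zeros of $\Phi(\cdot,v)$ are the equilibria of the observer. By (a) and (b), they lie in an open ball $\Omega$ that does not depend on $v$.

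We claim that

$$\deg(\Phi(\cdot,0),\Omega)=\pm1. \tag{15}$$

Since there is no algebraic loop, $(x,u)\mapsto(x,\varrho)$ with $\varrho=h-u$ is a homeomorphism. In these coordinates, $\Phi(\cdot,0)$ is $(f(x,u(x,\varrho)),\varrho)$. Scaling $\varrho$ to zero inside $f$ is a homotopy that leaves the zero set unchanged. It ends at the product of the observer's vector field with an identity map. Lemma 2.3 and excision now give (15).

*Step 3: doubling the network outside $U$.* Write $X=(\xi,\chi)$, where $\chi$ contains the states and outgoing signals of the followers in $U$. Their measurements do not depend on $v$. Accordingly,

$$\Phi(X,v)=\big(\Phi_1(\xi,\chi,v),\ \Phi_2(\chi,E\xi)\big),$$

where $E\xi\in\mathbb R^k$ lists the $c(U)$ signals entering $U$, followed by zeros. On the closure of

$$D=\{(\xi,\xi',\chi,v):(\xi,\chi)\in\Omega,\ (\xi',\chi)\in\Omega,\ \|v\|<1\},$$

define $F=(F_+,F_-)$ by

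$$\begin{aligned}
F_+&=\Phi(\xi,\chi,v)+\Phi(\xi',\chi,-v),\\
F_-&=\big(\Phi_1(\xi,\chi,v)-\Phi_1(\xi',\chi,-v),\ E\xi-E\xi'\big).
\end{aligned}$$

Use the coordinates $a=((\xi+\xi')/2,\chi)$ and $b=((\xi-\xi')/2,v)$. Then $F_+$ has the dimension of $a$ and is even in $b$, while $F_-$ has the dimension of $b$ and is odd in $b$. Also, $F_+(a,0)=2\Phi(a,0)$.

At a zero of $F$ we have $E\xi=E\xi'$, so the two values of $\Phi_2$ agree. It follows that $(\xi,\chi)$ is an equilibrium for $\varphi(v)$ and $(\xi',\chi)$ is an equilibrium for $\varphi(-v)$. Both points therefore lie in $\Omega$.

At these two equilibria, each follower in $U$ has the same state, received signals and measurement, and hence the same estimate. Estimates at an equilibrium are exact, because they are constant and converge. By (14), $\|v\|<1$. Thus $F$ has no zero on $\partial D$.

By Lemma 2.4 and (15), $\deg(F,D)$ is odd. However, the last entry of $F$ vanishes identically, since $c(U)<k$. Adding a small constant to this entry removes all zeros, so $\deg(F,D)=0$. This contradiction proves (13). $\square$

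**Remark 3.1.** In the setting of [8], (13) says that every group of uninformed followers must receive $n+p$ signals. On a tree, the exchange of [8] therefore cannot be lowered, whatever the dimension of the observer. For $\eta=y_0$, the corresponding number is $p$. On a directed ring of $p$ followers that measure one output each, recovering $y_0$ takes $p-1$ signals per link. For moving leaders, one signal suffices in all three cases.

**Remark 3.2.** Suppose each follower measures all of $\eta$ or nothing. Give the informed followers a common polynomial $P$, obtained from Lemma 3.1 with $N=1$, and zero rows in $K$. Let each other row of $K$ average over the follower's neighbors. Then $B_i=P$ for all $i$, and the proof of Theorem 3.1 is unchanged. All followers share the same maps $H_i$ and $\Theta_i$, and global information on the graph enters only through the lower bound on $\mu$.

**Remark 3.3.** By (12), the whole state of (8) converges to a function of the leader's state, so the design contains no clock. A clock would defeat the lower bound. Take $\eta=y_0$, give every measuring follower the signal $\sin t$, and regard it as an extra output of a leader of order $n+2$. Every such leader is moving, so Theorem 3.1 applies. Time invariance is thus essential in Theorem 3.2.

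**Remark 3.4.** The design tolerates small link noise. Suppose each $e_i^l$ is perturbed by at most $\epsilon$, and double the lower bound on $\mu$. Step 2 of the proof of Theorem 3.1 then applies whenever $V>2\epsilon$, with $e_i^l\le-V/2$. Hence $\limsup_{t\to\infty}V\le2\epsilon$. If the leader remains in a compact set of moving states, positivity of $\delta$ shows that the ultimate estimation error tends to zero with $\epsilon$.

## 4 Example

Consider first the example of [8], where $n=5$, $p=3$ and $y_0(t)=\mathrm{col}(0.5,\sin t,2\cos2t)$. The informed followers measure the whole output, so this leader is moving. Table 1 compares three designs. The first two rows are taken from [8].

**Table 1.** Dimension and information exchange for $n=5$ and $p=3$.

| Observer | States per follower | Signals per link | Constant outputs covered |
|---|---|---|---|
| State based | 45 | 45 | yes |
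| Output based [8] | 20 | 8 | yes |
| Theorem 3.1 | 42 | 1 | no |

By Theorem 3.2, no observer satisfying Definition 2.1 recovers $(\alpha,y_0)$ for all leaders in $W$ if some uninformed follower receives only seven signals.

The mechanism can be checked by hand in a smaller case. Let $n=1$, $p=2$ and

$$\eta=y_0=\mathrm{col}(y_1,y_2)=\mathrm{col}(\beta_1,\beta_2)e^{-\alpha t}.$$

On the ring $1\to2\to3\to1$, follower 1 measures $y_1$, follower 2 measures $y_2$, and nobody knows $\alpha$. Take $P_1=y_1+y_1^2$, $P_2=y_2^3+y_2^4$ and $P_3=0$. Then (5) holds, and

$$B_i=G_{i1}\big(\beta_1e^{-\alpha t}+\beta_1^2e^{-2\alpha t}\big)+G_{i2}\big(\beta_2^3e^{-3\alpha t}+\beta_2^4e^{-4\alpha t}\big).$$

For a moving leader, $\alpha\beta_1\beta_2\ne0$. The four exponents determine $\alpha$, and their coefficients determine $\beta_1$ and $\beta_2$. So this code has the property in Lemma 3.1, and the proof of Theorem 3.1 applies to it. For $\alpha=0$, the four terms merge into one constant. Theorem 3.2 shows that every observer covering this case needs two signals on the link $2\to3$.

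## 5 Conclusion

We have determined the information exchange that the observers of Definition 2.1 need on a static network, for linear leaders with bounded coefficients. Recovering all leaders is possible exactly under the cut condition (13), which shows that the count $n+p$ of [8] is optimal. For moving leaders, one scalar per link suffices under Assumption 1, even when the leader is unknown, unstable and measured in pieces.

The scalar design is an existence result. It uses polynomials of high degree, gains that may be large, and a nonconvex read-out, and we make no claim about its numerical efficiency. Well-conditioned codes and switching networks remain to be studied.
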